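# The Resolution Limit of Spectral Filtering in Quantum Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal Fourier filter on $n$ qubits has $N=2^n$ free entries. We determine how accurately such a filter can produce a smooth target distribution on $\mathbb Z_N$ at a given post-selection cost, with no restriction on its gate count. The answer changes at about $\sqrt N$ Fourier modes. Acting on $|0\rangle$, phase filters reproduce every target with $o(\sqrt N)$ modes with fidelity tending to one. For $N^\gamma$ modes with $1/2<\gamma<1$, the worst-case fidelity of the best filter with success probability at least $p^\star$ converges to an explicit function $F_\star(p^\star)<1$. The upper bound survives joint optimization over any $2^{\sqrt N}$ input states fixed before the target. For targets without a smoothness constraint, it holds on every finite abelian group, even with an ancilla of dimension $N/\mathrm{polylog}\,N$. The proof rests on a central limit theorem that is uniform in the coefficients. With high probability, a random frequency set of sufficiently small inverse-polylogarithmic density has the property that every normalized real trigonometric polynomial on it with sufficiently small inverse-polylogarithmic coefficients is close to a scale mixture of Gaussians.

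## I. Introduction

A quantum circuit Born machine generates samples by measuring a state. Because the quantum Fourier transform (QFT) is cheap, Belis et al. proposed shaping such models by multiplying their amplitude spectrum by a filter [1]. Attenuation requires post-selection, and they suggested phase masks as a way to avoid it. Phase masks acting on $|0\rangle$ are also the architecture of IQP and spectral Born machines [2, 3].

Roth compared filters at a fixed post-selection cost and found that low-pass magnitude filters only inherit their separation from classical smoothing from the input [4]. That work ends with two directions: turning phase filters into a design principle, and making the phases of the input trainable. Both depend on a more basic question. Which distributions can a filter produce at a given cost?

Partial answers are known. IQP circuits are not universal on two qubits [2], but become universal with $n+1$ hidden qubits [5]. In optics, parameter counting suggests that $N$ phases control $N$ intensities [6]. Stationary phase gives good masks for slowly varying targets, and the uncertainty principle excludes some targets [7, 8]. Assigning random phases to the target gives the familiar efficiency $\pi/4$ of phase-only holograms, and Wyrowski bounded the best efficiency by an optimization over these phases [9]. The effect of clipping on a Gaussian signal is also classical [10, 11].

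In this work we solve the optimization over all filters for worst-case smooth targets. A phase filter controls about $\sqrt N$ modes, far fewer than parameter counting suggests. Beyond this limit the optimal fidelity at every cost is that of a clipped Gaussian. No choice of output phases improves it, and neither does training an input circuit with up to $\sqrt N/n^2$ gates.

The difficulty is that the Born rule leaves every output phase free, so we must show that the spectrum is Gaussian for *all* choices of them. The classical central limit theorems for trigonometric sums allow arbitrary small coefficients on lacunary frequency sets [12], or use random signs or frequencies with the coefficients otherwise fixed in advance [13–15]. Known estimates that are uniform over the coefficients on dense random sets compare norms [16–18]. We obtain the shape of the distribution, uniformly in the coefficients, on sets of size $N/\mathrm{polylog}\,N$.

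Section II fixes the framework. Section III presents the optimal filter, the limit theorem and the resolution limit. Section IV gives examples and Sec. V concludes. The proofs are in the appendices.

## II. Framework

### A. Filtered Born Machines

Let $G$ be an abelian group of order $N$, with dual $\hat G$, and let $n=\lceil\log_2N\rceil$. Each $x\in G$ defines a character $\chi_x$ of $\hat G$. On $\mathbb Z_N$ we take $\chi_x(k)=\omega^{-kx}$ with $\omega=e^{2\pi i/N}$. For $c\in\mathbb C^G$ put

$$f_c(k)=\sum_xc_x\chi_x(k)=\sqrt N\,\hat c(k).$$

We write $\langle\cdot\rangle$ for the average over $k\in\hat G$ and use this average in norms of functions on $\hat G$. Thus $\|f_c\|_2=\|c\|_2$.

An *input* is a unit vector $a=(a_1,\dots,a_H)$ with $a_j\in\mathbb C^G$. The index $j$ labels a fixed basis of an ancilla of dimension $H$, and $H=1$ means no ancilla. A *filter* is any function $g(k,j)$ with $|g|\le1$. Its success probability, output state $a^g$ and output distribution $p_g$ are given by

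$$p_{\rm succ}=\sum_j\|g(\cdot,j)f_{a_j}\|_2^2,\qquad f_{a^g_j}=\frac{g(\cdot,j)f_{a_j}}{\sqrt{p_{\rm succ}}},\qquad p_g(x)=\sum_j|a^g_j(x)|^2. \tag{1}$$

Following Ref. [4], a filter is *affordable* if $p_{\rm succ}\ge p^\star$. Phase filters, with $|g|\equiv1$, are affordable at every threshold.

### B. Reachable Fidelity

We compare the output with a target $q$ through the fidelity $F(q,p)=\big(\sum_x\sqrt{q(x)p(x)}\big)^2$. It controls the total-variation distance by $1-\sqrt F\le\mathrm{TV}\le\sqrt{1-F}$. Our object of study is

$$\mathcal F(q\mid a,p^\star)=\max\{F(q,p_g):p_{\rm succ}\ge p^\star\}. \tag{2}$$

We write $\mathcal F(q\mid0,p^\star)$ for the input $|0\rangle$ without ancilla, whose spectrum is $f_a\equiv1$.

On $\mathbb Z_N$ we measure smoothness by a mode count. The class $\mathcal P_M$ consists of the distributions whose Fourier coefficients vanish at all frequencies $M<|k|\le N/2$.

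## III. Results

### A. The Clipping Filter

Give the target random phases, $c_x=\sqrt{q(x)}e^{i\varphi_x}$. If $q$ has no large atoms, $f_c(k)$ is approximately a complex Gaussian $\xi$ with $\mathbb E|\xi|^2=1$. A filter proportional to $f_c$ would produce $q$ exactly, but the peaks of $f_c$ make it expensive. Clipping them at height $t$ gives

$$g=\frac{f_c}{|f_c|}\min\Big(\frac{|f_c|}t,1\Big). \tag{3}$$

Direct integration gives

$$\mathbb E\min(|\xi|,t)^2=1-e^{-t^2},\qquad \mathbb E\big[|\xi|\min(|\xi|,t)\big]=1-e^{-t^2}+\tfrac{\sqrt\pi}2t\operatorname{erfc}t .$$

We therefore define a curve, parametrized by $t>0$, through

$$p^\star=\frac{1-e^{-t^2}}{t^2},\qquad F_\star(p^\star)=\frac{\big(1-e^{-t^2}+\frac{\sqrt\pi}2t\operatorname{erfc}t\big)^2}{1-e^{-t^2}}. \tag{4}$$

It extends continuously to $F_\star(1)=\pi/4$. This is the soft-limiter curve of signal processing [10, 11].

**Proposition 1 (Clipping).** *For $p^\star\in(0,1]$ and $\epsilon>0$ there is $\eta>0$ such that, on every finite abelian group, every target with $\max_xq(x)\le\eta$ satisfies $\mathcal F(q\mid0,p^\star)\ge F_\star(p^\star)-\epsilon$.*

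The proof, in Appendix D, is a routine version of the argument above. The question is whether carefully chosen phases can do better. On an interval of frequencies they can, since a chirp makes $f_c$ nearly flat. We next show that on a random set they cannot.

### B. Gaussianity for All Coefficients

**Theorem 1 (Uniform central limit theorem).** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for all large $N$, with $\delta=n^{-C}$. Fix an abelian group $G$ of order $N$ and at most $N$ partitions of $\hat G$, each with at most $n^2$ parts. Let $S$ contain each element of $G$ independently with probability $\delta$.*

*With probability $1-O(1/N)$, for every $c$ supported on $S$ with*

$$\|c\|_2\le1,\qquad\|c\|_\infty\le\delta^2, \tag{5}$$

*and for each of the partitions, there are a function $\sigma:\hat G\to[0,\infty)$ and a coupling of a uniform $k\in\hat G$ with a standard real Gaussian $Z$ such that*

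$$\mathbb E\big(\operatorname{Re}f_c(k)-\sigma(k)Z\big)^2\le\epsilon^2. \tag{6}$$

*In this coupling $Z$ is independent of the pair consisting of $\sigma(k)$ and the part containing $k$.*

The coefficients may be chosen after $S$ is known. The partitions will record the magnitude of the input spectrum.

The proof occupies Appendices A and B, and its idea is compression. If $\operatorname{Re}f_c$ is far from a Gaussian mixture, Stein's method [19] finds a nonlinear function of it that correlates with many of its own characters. A small random sample of the coefficients predicts these correlations, and so locates a large part of the support of $c$. This describes many points of $S$ with too few bits. The passage from a small sample to a short list of candidates is borrowed from the container method [20].

### C. Optimality of Clipping

**Theorem 2 (Fidelity at a given cost).** *For $p^\star\in(0,1]$ and $\epsilon>0$ there is $C$ such that the following holds for all large $N$. Let $G$ be any abelian group of order $N$, let $H\le N/n^C$, and let $\mathcal A$ be a family of at most $2^{N/n^C}$ inputs. Then there is a set $S\subseteq G$ whose uniform distribution $q_S$ satisfies*

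$$\mathcal F(q_S\mid a,p^\star)\le F_\star(p^\star)+\epsilon\qquad\text{for all }a\in\mathcal A .$$

*A random set of a suitable density $n^{-O(1)}$ has this property with probability $1-o(1)$.*

The proof is in Appendix C. Convex duality bounds the fidelity by the average of a function of $|f_c|$, and Theorem 1 evaluates this average. Concavity then shows that a nonconstant scale $\sigma$, a nonflat input spectrum and an uneven use of the ancilla cannot raise it.

Some restriction on $\mathcal A$ is necessary, since the input $\sqrt q$ needs no filter. The filter is unrestricted and may have almost $N^2$ free entries.

### D. The Resolution Limit

The targets in Theorem 2 are rough, whereas spectral design aims at smooth ones. Smoothness helps only up to a definite scale.

**Theorem 3 (Resolution limit).** *Let $G=\mathbb Z_N$ with $N=2^n$, use no ancilla, and fix $p^\star\in(0,1]$.*

*(I) Resolved targets. If $M=o(\sqrt N)$, phase filters acting on $|0\rangle$ reach fidelity $1-o(1)$, uniformly over $q\in\mathcal P_M$.*

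*(II) Unresolved targets. For every $\epsilon>0$ there is $C$ with the following property. If $n$ is large, $M\ge n^C\sqrt N$, and $\mathcal A$ is a family of at most $2^{\sqrt N}$ inputs, then some $q\in\mathcal P_M$ satisfies $\mathcal F(q\mid a,p^\star)\le F_\star(p^\star)+\epsilon$ for all $a\in\mathcal A$.*

*Moreover, for $M=\lfloor N^\gamma\rfloor$,*

$$\lim_{n\to\infty}\ \min_{q\in\mathcal P_M}\mathcal F(q\mid0,p^\star)=\begin{cases}1,&0<\gamma<\frac12,\\[2pt] F_\star(p^\star),&\frac12<\gamma<1.\end{cases} \tag{7}$$

The proof is in Appendix D. To see where the square root comes from, split a position into a coarse index with $M$ values and a fine index with $N/M$ values. For a smooth target the fine index acts as an ancilla. By Theorem 2 it is useless until its dimension approaches $M$, which happens at $M\approx\sqrt N$. Part (I) is a discrete form of the stationary-phase construction [7]. Part (II) shows that no other construction extends its range by more than logarithmic factors.

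### E. Transfer to the Hypercube

Theorem 2 applies to $\mathbb Z_2^n$, and to the qudit groups of Ref. [3], without change. With Proposition 1 it shows that $F_\star(p^\star)$ is the asymptotic worst-case fidelity over targets with atoms of size at most $N^{-1/2}$. This holds at every cost, with the input $|0\rangle$ and any number $h$ of hidden qubits satisfying $(n-h)/\log n\to\infty$. Since $n+1$ hidden qubits give exact universality on $\mathbb Z_2^n$ [5], the bound on $H$ in Theorem 2 is optimal up to logarithmic factors.

## IV. Examples

### A. The Price of Accuracy

Equation (4) gives the following rounded values.

| $p^\star$ | $1$ | $0.9$ | $0.5$ | $0.25$ | $0.1$ |
|---|---|---|---|---|---|
| $F_\star$ | $0.785$ | $0.84$ | $0.97$ | $0.998$ | $1-2\times10^{-6}$ |

For large $n$, there are therefore smooth targets from which every phase filter on $|0\rangle$ stays at total-variation distance above $0.11$. At the threshold $p^\star=0.1$ used in Ref. [4], the same targets are reproduced almost exactly.

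Expanding $\operatorname{erfc}$ gives $1-F_\star\sim\frac12p^\star e^{-1/p^\star}$ as $p^\star\to0$. In the second regime of Eq. (7), worst-case infidelity $\eta$ thus requires a post-selection overhead $1/p^\star=(1+o(1))\ln(1/\eta)$ as $\eta\to0$, and this overhead suffices.

### B. Trained Inputs

The states prepared by $s$ arbitrary two-qubit gates on $n$ qubits have an $\eta$-net of size $\exp(O(s\log(sn/\eta)))$. Moving the input by $\eta$ changes $\sqrt{p_{\rm succ}}$ by at most $\eta$. It moves the output state of an affordable filter by at most $2\eta/\sqrt{p^\star}$.

Apply Theorem 3(II) to such a net, with a small constant $\eta$ and a slightly lower threshold. By continuity of $F_\star$, its conclusion holds for the entire family of circuits with at most $\sqrt N/n^2$ gates. It therefore covers any joint training of such a circuit and a filter, including training with a phase-sensitive loss.

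### C. Flat Polynomials

Since $|z|$ is $\pi/2$ times the average of $|\operatorname{Re}e^{i\theta}z|$ over $\theta$, Theorem 1 gives

$$\|f_c\|_1\le\tfrac{\sqrt\pi}2\|c\|_2+O(\epsilon)$$

for all $c$ on $S$ satisfying Eq. (5). In contrast, Kahane's polynomials on an interval have coefficients of equal modulus and $\|f_c\|_1/\|c\|_2\to1$ [21].

The scale $\sigma$ in Theorem 1 cannot be taken constant. On $\mathbb Z_2^n$, fix $z\ne0$ and let $c$ be uniform on $S\cap(S+z)$, which has about $\delta^2N$ points. Then Eq. (5) holds, but $f_c$ vanishes on half of $\hat G$.

## V. Discussion and Conclusion

We have determined the worst-case fidelity of spectral filtering for smooth targets on $\mathbb Z_N$, away from the two boundary scales $\sqrt N$ and $N$. Phase filters suffice for targets with $o(\sqrt N)$ modes. Above this scale attenuation becomes a resource, and Eq. (4) gives its exact value. This complements Ref. [4]: a magnitude profile may do nothing as a low-pass filter and still be indispensable for synthesizing a smooth distribution.

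The results have several limitations. They concern representability and say nothing about the hardness of sampling. The filters we construct need not have small circuits, and the hard targets are random and not efficiently describable. The statements are asymptotic, and we have not optimized the exponents $C$, which depend on the accuracy. Finally, we treat a single diagonal filter. Filters interleaved with operations in the computational basis are not covered.

Two questions remain. One is to find the fidelity inside the polylogarithmic window around $M=\sqrt N$. The other is whether Theorem 1 holds at a small constant density $\delta(\epsilon)$, with the coefficients still inverse-polylogarithmic.

## Appendix A: Properties of the Random Set

In Appendices A and B an integer $d\ge2$ is fixed, $n$ is large, and implied constants depend only on $d$. We set

$$\alpha=n^{-6d-22},\qquad s=\alpha/d,\qquad B=s^{-d},\qquad m=\alpha^{-2d-4},\qquad\delta=m^{-3}. \tag{A1}$$

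Then $B/\sqrt m=O(\alpha^2)$, and all these parameters and their inverses are polynomial in $n$. A vector is *admissible* if it is supported on $S$ and satisfies Eq. (5). For a function $h$ on $\hat G$ we write $h^\vee(x)=\langle\chi_xh\rangle$, so that $\sum_x|h^\vee(x)|^2=\|h\|_2^2$.

We use three encodings of subsets of $G$ by bit strings, one in each of Lemmas 2, 3 and 4. They depend on $G$, $d$ and the prescribed partitions, but not on $S$.

**Lemma 1.** *With probability $1-O(1/N)$, for every integer $D\ge n$, every set $A$ encoded by at most $D$ bits satisfies*

$$|S\cap A|\le2\delta|A|+2D. \tag{A2}$$

*Proof.* We have $\mathbb E\,2^{|S\cap A|}=(1+\delta)^{|A|}\le2^{2\delta|A|}$, so a given set fails with probability at most $2^{-2D}$. There are $O(2^D)$ sets for each $D$. Sum over $D\ge n$. ∎

For the rest of Appendices A and B, $S$ is a fixed set with property (A2). The next lemma is a weighted form of the fact that random sets avoid large sumsets; compare Ref. [22].

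**Lemma 2 (Few neighbors).** *Let $\Lambda\subseteq G$ with $|\Lambda|\le1/\delta$. Write $x\sim y$ if one of $\pm x\pm y$ lies in $\Lambda$, and put $\deg y=\#\{x\in S:x\sim y\}$. For admissible $c$,*

$$\sum_{x\sim y}|c_x||c_y|\le\sum_y|c_y|^2\deg y=O(n).$$

*Proof.* The first inequality follows from $2|c_x||c_y|\le|c_x|^2+|c_y|^2$. The neighbors of $y$ lie in the four sets $\pm\Lambda\pm y$. It therefore suffices to bound $\sum_y|c_y|^2|S\cap(\Lambda\pm y)|$ for arbitrary $\Lambda$ of size $r\le1/\delta$.

A union of $r$ translates of $\Lambda$ is encoded by $2rn$ bits, by listing $\Lambda$ and the shifts. By (A2) it contains at most $2\delta r^2+4rn\le6rn$ points of $S$. Call a shift heavy if its translate contains more than $6n$ points of $S$. There are then no $r$ heavy shifts with disjoint translates. A translate meets those of at most $r^2$ shifts, so there are fewer than $r^3$ heavy shifts. They contribute at most $r^3\cdot r\cdot\delta^4\le1$ to the sum, and the other shifts contribute at most $6n$. ∎

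The following is a weak restricted isometry estimate, proved by Maurey's sampling argument as in Ref. [18].

**Lemma 3 (No high peaks).** *For admissible $c$, we have $\big\langle|f_c|^2\,\mathbf 1[|f_c|>n^2]\big\rangle=O(n\delta)$.*

*Proof.* We first show that every $h$ satisfies

$$\sum_{x\in S}|h^\vee(x)|^2=O\big(n\delta\|h\|_2^2+n^3\|h\|_1^2\big). \tag{A3}$$

Normalize $\|h\|_1=1$. Splitting the real and imaginary parts of $h$ by sign, we can write $h^\vee(x)=\mathbb E[z\chi_x(k)]$ for a random pair $(k,z)$ with $z\in\{0,\pm2,\pm2i\}$.

Let $\tau\in\{1,\frac12,\dots,2^{-n}\}$. By Hoeffding's inequality and a union bound over $x$, some average of $O(n/\tau^2)$ terms $z\chi_x(k)$ is within $\tau/4$ of $h^\vee(x)$ for all $x$. Let $A$ be the set where this average has modulus at least $3\tau/4$. It contains $\{|h^\vee|\ge\tau\}$, has at most $4\|h\|_2^2/\tau^2$ elements, and is encoded by $O(n^2/\tau^2)$ bits. Hence

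$$\tau^2\,\#\{x\in S:|h^\vee(x)|\ge\tau\}=O(\delta\|h\|_2^2+n^2).$$

Summing over $\tau$ proves (A3), since values below $2^{-n}$ contribute at most $1$.

Now take $h=\overline{f_c}\,\mathbf 1[|f_c|>n^2]$. Then $\|h\|_2^2=\sum_xc_xh^\vee(x)$ and $\|h\|_1\le\|h\|_2^2/n^2$. Cauchy–Schwarz and (A3) give $\|h\|_2^4=O(n\delta\|h\|_2^2+\|h\|_2^4/n)$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Fix an admissible $c$. A vector $b$ is *dominated* if $|b_x|\le|c_x|$ for all $x$. For such a vector put

$$X_b=\operatorname{Re}f_b,\qquad Y_b=\sin(sX_b)/s .$$

We have $|Y_b|\le\min(|X_b|,1/s)$ and $B\sqrt\delta\le1$. Lemma 3 applied to $b$ therefore gives

$$\|Y_b^j\|_2=O(n^{2j})\quad(0\le j\le d),\qquad\|X_b-Y_b\|_2=o(1). \tag{B1}$$

### 1. The variance profile

Let $\mu(z)=\sum_{x,y}|c_x||c_y|\,\mathbf 1[z\in\{\pm x\pm y\}]$. For dominated $b,b'$, the coefficient of $\chi_z$ in $X_bX_{b'}$ has modulus at most $\mu(z)$. Let $\Lambda_0$ consist of $m^2$ elements with the largest values of $\mu$, together with their negatives. Lemma 2 gives

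$$\sum_{z\in\Lambda_0}\mu(z)=O(n),\qquad\text{and hence}\qquad\mu(z)=O(n/m^2)\quad(z\notin\Lambda_0). \tag{B2}$$

Let $\Gamma(b,b')$ be the orthogonal projection of $X_bX_{b'}$ onto the span of $\{\chi_z:z\in\Lambda_0\}$. It is real-valued, symmetric and real-bilinear. Its coefficients have absolute sum $O(n)$, so it is $O(n)$ pointwise. The variance profile is $V=\Gamma(c,c)$.

A *coded polynomial* is a real trigonometric polynomial with at most $2m^2$ terms, whose coefficients lie in $N^{-1}\mathbb Z[i]$ and have modulus at most $n^2$. Rounding shows that $V$ and each $V-\Gamma(b,b)$ are uniformly within $O(m^2/N)$ of coded polynomials.

Let $\mathcal I$ consist of the interval $(-\infty,1/n)$ and the intervals $[v_i,v_{i+1})$, where $v_i=(1+1/n)^i/n$ and $0\le i\le n^2-2$. A *simple weight* is a function

$$u=\mathbf 1_E\,\mathbf 1[V_1\in I]\,V_2^{\,l}.$$

Here $E$ is a part of a prescribed partition, $V_1$ and $V_2$ are coded polynomials, $I\in\mathcal I$ and $0\le l\le d$. A simple weight is specified by $O(m^2n)$ bits.

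### 2. An approximate Stein identity

**Lemma 4.** *Let $L$ be an integer with $\delta^{-4}\le L\le2N$. Let $b$ and $\dot b$ be dominated vectors supported on a set $T\subseteq S$, with $|T|\le L$ and $\|\dot b\|_\infty^2\le2/L$. For $0\le j<d$ put $\phi(z)=(\sin(sz)/s)^j\cos(sz)$. Then every simple weight $u$ satisfies*

$$\langle uX_{\dot b}\,\phi(X_b)\rangle=\langle u\,\Gamma(\dot b,b)\,\phi'(X_b)\rangle+O\big(\|u\|_\infty n^{2j+1}\sqrt\alpha\big).$$

*Proof.* Rescale $u$ so that $\|u\|_\infty=1$, which needs no further bits. Write $\phi(z)=\sum_l\gamma_le^{is_lz}$, where $|s_l|\le\alpha$ and $\sum_l|\gamma_l|\le B$. By (B1), both $\|\phi(X_b)\|_2$ and $\|\phi'(X_b)\|_2$ are $O(n^{2j})$.

*Step 1: a sparse estimator.* Put $\tau_y=\operatorname{Re}(b_y\chi_y)$. For $R\subseteq T$ define

$$\Phi_l(R)=\prod_{y\in R}\Big(1+\frac{e^{is_l\tau_y}-1}\alpha\Big),\qquad h_R=u\sum_l\gamma_l\Phi_l(R),\qquad h_R'=u\sum_l\gamma_l\frac{is_l}\alpha\Phi_l(R).$$

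For real $\theta$,

$$\Big|1+\frac{e^{i\theta}-1}\alpha\Big|^2=1+2(1-\cos\theta)(\alpha^{-2}-\alpha^{-1})\le1+\frac{\theta^2}{\alpha^2}.$$

Hence $|\Phi_l(R)|^2\le\exp\|b\|_2^2\le4$, and $|h_R|,|h_R'|\le2B$.

Let $R$ contain each point of $T$ independently with probability $\alpha$. In this proof $\mathbb E$ refers to $R$. Independence gives, for every $T'\subseteq T$,

$$\mathbb E\,h_{R\cap T'}=u\,\phi\Big(\sum_{y\in T'}\tau_y\Big). \tag{B3}$$

Likewise $\psi:=u\phi'(X_b)=\alpha\,\mathbb Eh_R'$. Put $\nu(z)=\mathbb E|(h_R')^\vee(z)|^2$. Then $\sum_z\nu(z)\le4B^2$ and $|\psi^\vee|^2\le\nu$.

Let $\Lambda$ consist of the points with $\nu>4B^2/m$ and their negatives, so that $|\Lambda|\le2m$. With the relation $\sim$ of Lemma 2 for this $\Lambda$, define

$$\mathcal N_x=\{y\in T:y\sim x\},\qquad\Delta_x=\sum_{y\in\mathcal N_x}\tau_y,\qquad\rho(x)=\langle\chi_x\,u\,\phi(X_b-\Delta_x)\rangle .$$

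*Step 2: reduction to $\rho$.* We have $|\Delta_x|\le4m\delta^2$ and $|\phi''|\le B$. Taylor's formula gives

$$(u\phi(X_b))^\vee(x)=\rho(x)+\langle\chi_x\psi\Delta_x\rangle+O\Big(Bm\delta^2\sum_{y\in\mathcal N_x}|b_y|\Big). \tag{B4}$$

Multiply by $\dot b_x$, sum over $x$ and take real parts. By Lemma 2 the errors sum to $O(Bm\delta^2n)=O(\alpha)$. Thus

$$\langle uX_{\dot b}\phi(X_b)\rangle=\operatorname{Re}\sum_x\dot b_x\rho(x)+\langle\psi\Gamma_1\rangle+O(\alpha),\qquad\Gamma_1=\sum_{x\sim y}\operatorname{Re}(\dot b_x\chi_x)\,\tau_y .$$

The coefficients of both $\Gamma_1$ and $\Gamma(\dot b,b)$ have absolute sum $O(n)$. At $z\in\Lambda$, the coefficient of $\Gamma_1$ equals that of $X_{\dot b}X_b$, because every contributing pair is adjacent. By (B2) it differs from that of $\Gamma(\dot b,b)$ by $O(n/m^2)$. At $z\notin\Lambda$ we have $|\psi^\vee(z)|\le2B/\sqrt m$. Therefore

$$\big|\langle\psi\,(\Gamma_1-\Gamma(\dot b,b))\rangle\big|=O(Bn/m+Bn/\sqrt m)=O(\alpha).$$

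It remains to prove

$$\sum_x|\dot b_x||\rho(x)|=O(n^{2j+1}\sqrt\alpha). \tag{B5}$$

*Step 3: the sample predicts $\rho$.* By (B3), the conditional mean of $h_R^\vee(x)$ given $R\cap\mathcal N_x=\emptyset$ is $\rho(x)$. For $y\in T$ we have, pointwise on $\hat G$,

$$D_y:=h_{R\cup\{y\}}-h_{R\setminus\{y\}}=\tau_yh_R'+O(B|b_y|^2).$$

Also $(\tau_yh)^\vee(x)=\frac12\big(b_yh^\vee(x+y)+\bar b_yh^\vee(x-y)\big)$ for any $h$. Apply the Efron–Stein inequality under the conditional law, and Parseval's identity to the remainder in $D_y$. This gives

$$\begin{aligned}\mathbb E\sum_{x\in T:\,R\cap\mathcal N_x=\emptyset}|h_R^\vee(x)-\rho(x)|^2&\le\sum_{x\in T}\ \sum_{y\in T\setminus\mathcal N_x}\mathbb E|D_y^\vee(x)|^2\\&\le\sum_y|b_y|^2\sum_{x\in S,\ x\not\sim y}\big(\nu(x+y)+\nu(x-y)\big)+O(B^2\delta^4).\end{aligned}$$

Only values of $\nu$ outside $\Lambda$ occur here. The function $\nu\mathbf 1_{G\setminus\Lambda}/4B^2$ lies between $0$ and $1/m$ and has sum at most $1$. It is therefore a convex combination of functions $\mathbf 1_{\Lambda'}/m$ with $|\Lambda'|\le m$. Applying Lemma 2 to each $\Lambda'$ yields

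$$\mathbb E\sum_{x\in T:\,R\cap\mathcal N_x=\emptyset}|h_R^\vee(x)-\rho(x)|^2=O(B^2n/m)=O(\alpha^2). \tag{B6}$$

*Step 4: the prediction is rarely large on $S$.* Round the real and imaginary parts of $b_y$, for $y\in R$, toward zero to multiples of $N^{-2}$. This replaces $h_R$ by a function $\tilde h_R$ with $|\tilde h_R|\le2B$. Telescoping the products gives $|\tilde h_R-h_R|=O(B/N)$. The set

$$A_R=\{x:|\tilde h_R^\vee(x)|\ge\alpha/\sqrt L\}$$

has at most $4B^2L/\alpha^2$ elements. It is encoded by $O((|R|+m^2)n)$ bits, which specify $u$, $j$, $L$, $R$ and the rounded coefficients. By (A2),

$$\mathbb E|S\cap A_R|=O(\delta B^2L/\alpha^2+\alpha Ln+m^2n)=O(\alpha nL).$$

Let $\mathcal E$ be the set of $x\in T$ such that $x\in A_R$ or $R\cap\mathcal N_x\ne\emptyset$. Then

$$\mathbb E\|\dot b\mathbf 1_{\mathcal E}\|_2^2\le\frac2L\,\mathbb E|S\cap A_R|+\alpha\sum_x|\dot b_x|^2\deg x=O(\alpha n). \tag{B7}$$

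By Markov's inequality, fix $R$ for which (B6) and (B7) both hold without the expectation.

For $x\in T\setminus\mathcal E$ we have

$$|\rho(x)|\le|\rho(x)-h_R^\vee(x)|+|(h_R-\tilde h_R)^\vee(x)|+\alpha/\sqrt L .$$

By Cauchy–Schwarz and $\|\dot b\|_1\le\sqrt L$, these points contribute $O(\alpha)$ to (B5).

For $x\in\mathcal E$ we solve (B4) for $\rho(x)$. These points contribute at most

$$\|\dot b\mathbf 1_{\mathcal E}\|_2\|\phi(X_b)\|_2+\sum_{x\in\mathcal E}\sum_{y\in\mathcal N_x}|\dot b_x||b_y|\,\frac{|\psi^\vee(x+y)|+|\psi^\vee(x-y)|}2+O(\alpha).$$

By Cauchy–Schwarz the double sum is at most $\|\dot b\mathbf 1_{\mathcal E}\|_2\|\psi\|_2\big(\sum_y|b_y|^2\deg y\big)^{1/2}$. The total is $O(\sqrt{\alpha n}\cdot n^{2j}\cdot\sqrt n)$, which proves (B5). ∎

### 3. Conditional moments

Fix a prescribed partition and a coded rounding $\tilde V$ of $V$. A *cell* is a set $\Omega=E\cap\{\tilde V\in I\}$, where $E$ is a part and $I\in\mathcal I$. There are at most $n^4$ cells, and they partition $\hat G$.

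**Lemma 5.** *For each cell $\Omega$ and $1\le r\le d$,*

$$\langle\mathbf 1_\Omega Y_c^r\rangle=\mathbb E[Z^r]\,\langle\mathbf 1_\Omega V^{r/2}\rangle+O(n^{-d-11}),$$

*where the main term is read as zero for odd $r$.*

*Proof.* The polynomial $U(y,v)=\sum_l\binom r{2l}\mathbb E[Z^{2l}]\,v^ly^{r-2l}$ satisfies

$$\partial_vU=\tfrac12\partial_y^2U,\qquad U(y,0)=y^r,\qquad U(0,v)=\mathbb E[Z^r]\,v^{r/2}.$$

We move $b$ from $0$ to $c$ and bound the change of $\langle\mathbf 1_\Omega U(Y_b,W)\rangle$, where $W=V-\Gamma(b,b)$.

Order $S$ by decreasing $|c_x|$. For $i\ge0$ put $L_i=2^i\delta^{-4}$, and let $T_i$ consist of the first $\min(L_i,|S|)$ points, with $T_{-1}=\emptyset$. We stop when $T_i=S$, after at most $n$ stages. In stage $i$ let

$$\dot b=c\,\mathbf 1_{T_i\setminus T_{i-1}},\qquad b=c\,\mathbf 1_{T_{i-1}}+\theta\dot b,\qquad0\le\theta\le1 .$$

The ordering and Eq. (5) give $\|\dot b\|_\infty^2\le2/L_i$. We have

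$$\frac d{d\theta}U(Y_b,W)=X_{\dot b}\cos(sX_b)\,\partial_yU-\Gamma(\dot b,b)\,\partial_y^2U .$$

The function $\cos(sX_b)\partial_yU$ is a linear combination of terms $W^lY_b^j\cos(sX_b)$ with $j+2l=r-1$. Replacing $W$ by a coded rounding costs $n^{O(1)}/N$. We can then apply Lemma 4 to each term, with a weight of size $O(n^l)$. The total error is $O(n^{2d-1}\sqrt\alpha)$.

At fixed $W$, the derivative of $\cos(sX_b)\partial_yU$ with respect to $X_b$ is $\partial_y^2U-s^2(Y_b^2\partial_y^2U+Y_b\partial_yU)$. The leading terms cancel, leaving

$$\frac d{d\theta}\langle\mathbf 1_\Omega U\rangle=-s^2\big\langle\mathbf 1_\Omega\Gamma(\dot b,b)(Y_b^2\partial_y^2U+Y_b\partial_yU)\big\rangle+O(n^{2d-1}\sqrt\alpha).$$

The first term is $O(\alpha^2n^{2d+1})$ by (B1). Integrating over all stages gives a total change of $O(n^{2d}\sqrt\alpha)=O(n^{-d-11})$. ∎

### 4. The coupling

*Proof of Theorem 1.* Choose $d\ge2$ so that any law whose first $d$ moments are within $1/d$ of the standard Gaussian moments is within quadratic Wasserstein distance $\epsilon/2$ of that Gaussian. Such a $d$ exists: convergence of all moments to the Gaussian ones implies weak convergence together with convergence of second moments, and hence convergence in this distance. Take $\delta$ from (A1).

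Call a cell regular if it has measure at least $n^{-10}$ and its interval is some $[v_i,v_{i+1})$. On such a cell $v_i\ge1/n$ and $V/v_i=1+O(1/n)$. By Lemma 5, the first $d$ conditional moments of $Y_c/\sqrt{v_i}$ are within $O(1/n)$ of the Gaussian ones. Put $\sigma=\sqrt{v_i}$ there, and couple $Z$ optimally with $Y_c/\sqrt{v_i}$.

On the other cells put $\sigma=0$ and draw $Z$ independently. Then $Z$ is standard Gaussian conditional on every cell, which gives the stated independence.

We bound the contributions to $\mathbb E(Y_c-\sigma Z)^2$.

- The regular cells contribute at most $\frac{\epsilon^2}4\langle\sigma^2\rangle\le\frac{\epsilon^2}4(1+o(1))\langle Y_c^2\rangle$, and $\langle Y_c^2\rangle\le1$.
- The cells with interval $(-\infty,1/n)$ contribute $O(1/n)$, by Lemma 5 with $r=2$.
- The remaining cells have total measure at most $n^{-6}$. By Lemma 3 they contribute at most $n^{-2}+O(n\delta)$.

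Together with $\|X_c-Y_c\|_2=o(1)$, this proves Eq. (6). ∎

## Appendix C: Proof of Theorem 2

It suffices to bound $\sqrt{\mathcal F}$ by $\sqrt{F_\star}+O(\epsilon)$, with a constant depending on $p^\star$. We may assume $p^\star<1$, since $\mathcal F$ is nonincreasing in $p^\star$ and $F_\star$ is continuous at $1$. Let $t$ be given by Eq. (4) and put $\lambda=(1-e^{-t^2})^{-1/2}$, so that $\lambda t=1/\sqrt{p^\star}$.

*The dual function.* For $T,r\ge0$ let

$$\kappa_T(r)=\max_{0\le v\le T}\big(vr-v^2/2\big),\qquad\mathcal H(v,z)=\mathbb E\,\kappa_{t\sqrt z}(\sqrt v\,|\xi|).$$

Since $\kappa_T'(r)=\min(r,T)$, the function $v\mapsto\kappa_T(\sqrt v)$ is concave. Hence $\mathcal H$ is concave in $v$. It is also continuous and homogeneous of degree one, and therefore jointly concave and superadditive. It is nondecreasing in both variables. The maximizer in $\kappa_T$ is $\min(r,T)$, so

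$$\frac1{2\lambda}+\lambda\mathcal H(1,1)=\lambda\,\mathbb E\big[|\xi|\min(|\xi|,t)\big]=\sqrt{F_\star(p^\star)}. \tag{C1}$$

To pass to real parts we use Schlömilch's inversion formula. Define

$$\psi_T(x)=|x|\int_0^{\pi/2}\min(|x|\sin\vartheta,T)\,d\vartheta .$$

This function is $\pi T$-Lipschitz, and for $z\in\mathbb C$,

$$\kappa_T(|z|)=\frac1{2\pi}\int_0^{2\pi}\psi_T(\operatorname{Re}e^{i\theta}z)\,d\theta. \tag{C2}$$

Indeed, the right side is the average of $|z|\kappa_T'(|z|y)$, where $y$ is a coordinate of a uniform point on an octant of the unit sphere in $\mathbb R^3$. This coordinate is uniform on $[0,1]$. Rotation invariance of $\xi$ now gives

$$\mathbb E\,\psi_{tw}(\sigma Z)=\mathcal H(2\sigma^2,w^2)\qquad(\sigma,w\ge0). \tag{C3}$$

*One input.* Fix $a$, and discard the indices $j$ with $a_j=0$. Round $|f_{a_j}|$ up to a function $w_j$ with values $\epsilon(1+\epsilon)^i\|a_j\|_2$, $i\ge0$. Since $|f_{a_j}|\le\sqrt N\|a_j\|_2$, it takes at most $n^2$ values. Also $\|w_j\|_2\le(1+2\epsilon)\|a_j\|_2$.

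Apply Theorem 1 to the partitions into level sets of the $w_j$. With probability $1-o(1)$ its conclusion holds and $|S|=(1+o(1))\delta N$. We choose the exponent $C$ so that $N/n^C\le\delta^5N/2$.

Let $c\ne0$ be supported on $S$, and put $\varsigma(c)^2=\|c\|_2^2+\delta^{-4}\|c\|_\infty^2$. Then $e^{i\theta}c/\varsigma$ is admissible. So $X_\theta=\operatorname{Re}e^{i\theta}f_c$ is within $\epsilon\varsigma$ in $L^2$ of some $\sigma Z$, with $Z$ independent of $(\sigma,w_j)$. In particular $\|\sigma\|_2^2\le\|X_\theta\|_2^2+3\epsilon\varsigma^2$. The Lipschitz bound, (C3) and Jensen's inequality give

$$\langle\psi_{tw_j}(X_\theta)\rangle\le\mathcal H\big(2\|X_\theta\|_2^2+6\epsilon\varsigma^2,\|w_j\|_2^2\big)+\pi t\epsilon\varsigma\|w_j\|_2 .$$

The average of $2\|X_\theta\|_2^2$ over $\theta$ is $\|c\|_2^2$. By (C2) and concavity,

$$\langle\kappa_{tw_j}(|f_c|)\rangle\le\mathcal H\big(\|c\|_2^2+6\epsilon\varsigma^2,\|w_j\|_2^2\big)+\pi t\epsilon\varsigma\|w_j\|_2. \tag{C4}$$

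This also holds trivially for $c=0$.

Now let $g$ be any affordable filter. Put $c_j(x)=a^g_j(x)\sqrt{q_S(x)/p_g(x)}$, and $c_j(x)=0$ where $p_g(x)=0$. These vectors are supported on $S$, with $\sum_j\|c_j\|_2^2\le1$ and $\|c_j\|_\infty^2\le1/|S|$. Hence

$$\sum_j\varsigma(c_j)^2\le1+H\delta^{-4}/|S|\le2 .$$

By Eq. (1), $|f_{a^g_j}|/\lambda\le tw_j$. Parseval's identity and the definition of $\kappa$ give

$$\sqrt{F(q_S,p_g)}=\sum_{j,x}\overline{c_j(x)}\,a^g_j(x)\le\sum_j\big\langle|f_{a^g_j}||f_{c_j}|\big\rangle\le\frac1{2\lambda}+\lambda\sum_j\langle\kappa_{tw_j}(|f_{c_j}|)\rangle .$$

By (C4), superadditivity and Cauchy–Schwarz, the last sum is at most $\mathcal H(1+12\epsilon,(1+2\epsilon)^2)+O(\epsilon)=\mathcal H(1,1)+O(\epsilon)$. Equation (C1) proves the bound for this input.

*Many inputs.* We use Talagrand's inequality [23]. It states that a convex $1$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by $r$ or more with probability at most $4e^{-r^2/4}$.

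For each input $a$, the function $\Psi_a(y)=\max_g\sum_xy_x\sqrt{p_g(x)}$, maximized over affordable $g$, is convex and $1$-Lipschitz. Moreover $\Psi_a(\mathbf 1_S)=\sqrt{|S|\,\mathcal F(q_S\mid a,p^\star)}$. By the case of one input, its median is at most $(\sqrt{F_\star}+O(\epsilon))\sqrt{\delta N}$, uniformly in $a$.

Take $r=\epsilon\sqrt{\delta N}$. The union bound over $\mathcal A$ fails with probability at most $2^{\delta^5N}\cdot4e^{-\epsilon^2\delta N/4}=o(1)$. Dividing by $\sqrt{|S|}$ completes the proof. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 3

In this appendix $(c,c')$ denotes the inner product of vectors. Without an ancilla, $\sqrt{F(q,p_g)}$ is the maximum of $|(c,a^g)|$ over all $c$ with $|c_x|^2\le q(x)$.

*Proof of Proposition 1.* Let $c_x=\sqrt{q(x)}e^{i\varphi_x}$ with independent uniform phases. The law of $f_c(k)$ does not depend on $k$. It has second moment $1$ and converges to that of $\xi$ as $\eta\to0$, by Lindeberg's theorem.

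For $p^\star=1$, let $g$ be the phase of $f_c$. Then $(c,a^g)=\|f_c\|_1$, whose mean tends to $\sqrt\pi/2$.

For $p^\star<1$, use the filter (3). Then $p_{\rm succ}=P$ and $(c,a^g)=Q/\sqrt P$, where

$$P=\big\langle\min(|f_c|/t,1)^2\big\rangle,\qquad Q=\big\langle|f_c|\min(|f_c|/t,1)\big\rangle .$$

Both are $O_t(1)$-Lipschitz in $c$, and hence $O_t(\sqrt\eta)$-Lipschitz in the phases. The Poincaré inequality on a product of circles bounds their variances by $O_t(\eta)$. So $P$ and $Q^2/P$ converge in probability to the two expressions in Eq. (4). The first expression is strictly decreasing in $t$. Taking $t$ slightly below the value for $p^\star$ therefore gives an affordable filter with the required fidelity. ∎

*Proof of Theorem 3(I).* We may assume $M\ge1$. Every $q\in\mathcal P_M$ satisfies

$$\max_xq(x)\le\frac{2M+1}N,\qquad\sum_x|q(x+1)-q(x)|=O(M/N). \tag{D1}$$

The first bound is Fourier inversion. For the second, $q$ equals its convolution with the sampled de la Vallée Poussin kernel of degree $2M$. By Bernstein's inequality, the successive differences of that kernel have absolute sum $O(M/N)$.

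Choose a power of two $\ell$ with $\sqrt N=o(\ell)$ and $\ell=o(N/M)$. Let $\bar q$ be the average of $q$ on consecutive blocks of length $\ell$. Then $\|q-\bar q\|_1=o(1)$, so it suffices to approximate $\bar q$.

Fix a large $\beta$. Discard the blocks of mass less than $\beta/\ell$, whose total mass is at most $\beta N/\ell^2=o(1)$. Halve each remaining block repeatedly until its pieces $J$, of mass $\mu_J$, satisfy $\beta\le\mu_J|J|<4\beta$. Assign to the pieces disjoint frequency intervals $I_J$ of lengths $\lfloor\mu_JN\rfloor$.

Both lengths tend to infinity uniformly, since $|J|^2\ge\beta N/(2M+1)$ and $|I_J|\ge\beta N/\ell-1$. Put $\beta_J=|I_J||J|/N$, which lies in $[\beta/2,4\beta]$.

Let $k_0$ and $x_0$ be the left endpoints of $I_J$ and $J$. With independent uniform unit complex numbers $\zeta_J$, define on these intervals

$$g(k_0+k)=\zeta_J\,\omega^{-(k_0+k)x_0}e^{-\pi i\beta_J(k/|I_J|)^2},\qquad c_{x_0+x}=\zeta_J\sqrt{\frac{\mu_J}{|J|}}\,\omega^{k_0x}e^{\pi i\beta_J(x/|J|)^2}.$$

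Put $g=1$ on unassigned frequencies and $c=0$ on discarded blocks. Then $g$ is a phase filter and $|c_x|^2\le\bar q(x)$.

The output is $a^g(x)=N^{-1}\sum_kg(k)\omega^{kx}$. In $\mathbb E(c,a^g)$ only matching pairs $(I_J,J)$ survive. Each contributes

$$\sqrt{\frac{\mu_J|I_J|}N}\cdot\frac{\sqrt{\beta_J}}{|I_J||J|}\sum_{k,x}e^{-\pi i\beta_J(k/|I_J|-x/|J|)^2}.$$

The first factor is $(1+o(1))\mu_J$. The second is a Riemann sum, and up to $o(1)$ it equals the Fresnel integral

$$\sqrt{\beta_J}\int_{-1}^1(1-|v|)e^{-\pi i\beta_Jv^2}dv=e^{-i\pi/4}+O(\beta^{-1/2}).$$

Some choice of the $\zeta_J$ therefore has $|(c,a^g)|\ge1-O(\beta^{-1/2})-o(1)$. Since $\beta$ was arbitrary, part (I) follows. ∎

*Proof of Theorem 3(II).* Again we bound $\sqrt{\mathcal F}$ up to $O(\epsilon)$, and we assume $\epsilon<1/2$. Take the exponent $C_0$ from Theorem 2. Let $M_0$ be the least power of two that is at least $n^{C_0}\sqrt N$, and put $H=N/M_0$. Write

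$$x=Hy+z,\qquad k=k_0+M_0j,$$

where $y\in\mathbb Z_{M_0}$, $-H/2<z\le H/2$, $0\le k_0<M_0$ and $j\in\mathbb Z_H$. Then

$$\omega^{kx}=e^{2\pi ik_0y/M_0}\,e^{2\pi ijz/H}\,\omega^{k_0z}.$$

Let $\mathsf U$ be the QFT on $\mathbb Z_N$ and $\mathsf U'$ the QFT on $\mathbb Z_{M_0}\times\mathbb Z_H$. By this identity, $\mathsf U$ is obtained from $\mathsf U'$ by inserting the factor $\omega^{-k_0z}$ after the transform in $y$ and before the transform in $z$. Consequently

$$\|(\mathsf U-\mathsf U')c\|_2\le2\pi\epsilon\|c\|_2\qquad\text{if $c$ is supported on }|z|\le\epsilon H. \tag{D2}$$

For $a\in\mathcal A$, regard $a'=\mathsf U'^{-1}\mathsf Ua$ as an input on $\mathbb Z_{M_0}$ with an ancilla of dimension $H$, whose fixed basis is its Fourier basis. A filter $g(k)=g(k_0,j)$ has the same success probability on $a$ and $a'$, and the outputs obey $\mathsf U'a'^g=\mathsf Ua^g$.

Both $H$ and $\log_2|\mathcal A|$ are at most $\sqrt N\le M_0/n^{C_0}$. Theorem 2 thus supplies a set $S\subseteq\mathbb Z_{M_0}$ for the family of all $a'$.

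Let $K$ be the Fejér probability kernel on $\mathbb Z_N$ of order $M_1=\lceil M_0/\epsilon^3\rceil$. For $0<|x|\le N/2$,

$$K(x)=\frac{\sin^2(\pi M_1x/N)}{NM_1\sin^2(\pi x/N)}\le\frac N{4M_1x^2}.$$

Its mass outside $|x|\le\epsilon H$ is therefore $O(\epsilon^2)$. Let $q$ be the law of $Hy+z$, with $y$ uniform on $S$ and $z$ independently drawn from $K$. Then $q\in\mathcal P_{M_1}$, and $M_1\le n^{C_0+1}\sqrt N$ for large $n$.

Let $q'$ be the same law conditioned on $|z|\le\epsilon H$. Its $y$-marginal is $q_S$. Subadditivity of the square root gives $\sqrt{F(q,p_g)}\le\sqrt{F(q',p_g)}+O(\epsilon)$.

Given an affordable $g$, choose $c$ with $|c|^2=q'$ and $(c,a^g)=\sqrt{F(q',p_g)}$. Let $p_g'$ be the $y$-marginal of $|a'^g|^2$. By (D2) and Cauchy–Schwarz in $z$,

$$(c,a^g)\le|(c,a'^g)|+2\pi\epsilon\le\sqrt{F(q_S,p_g')}+2\pi\epsilon\le\sqrt{F_\star(p^\star)}+O(\epsilon).$$

This proves part (II). ∎

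*Proof of Eq. (7).* The first case is part (I). In the second case part (II) gives the upper bound. The lower bound follows from Proposition 1, because $\max_xq(x)\le(2M+1)/N\to0$ on $\mathcal P_M$. ∎
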